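# Cornfield conditions for the risk difference with several monotone confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and VanderWeele showed that a binary confounder cannot account for an observed risk difference $\delta$ unless its risk difference with the exposure or with the outcome reaches $\delta^{1/2}$. We determine how much of this condition survives when there are $m$ ordinal confounders, each described only by its own two associations. We assume that the confounders act monotonically and are independent or stochastically increasing in sequence, and we allow them to interact. First, if the prevalence of the exposure is unspecified and $m\ge2$, the best possible threshold is $2\delta/m$ up to a factor $1+2\delta/m$, and we find it exactly for $m=2$. Second, if the prevalence and $m$ are fixed and $\delta\to0$, the square root becomes the power $m/(m+1)$, and we find the sharp constant. Third, we determine the threshold for all $m$ and $\delta$ up to factors that depend only on the prevalence. Independent binary confounders give the matching examples in all three cases.

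## 1. Several Common Causes and the Cornfield Question

An association in an observational study can be attributed to a hidden common cause only if that cause is strong enough. Cornfield et al. (1959) made this requirement quantitative during the debate on smoking and lung cancer. On the risk difference scale, Ding & VanderWeele (2014) showed that it is especially demanding: to produce a risk difference of one in ten thousand, a binary confounder needs a risk difference of one in a hundred with the exposure or with the outcome.

A competing explanation, however, seldom involves just one variable. A genotype has many loci, and a personality has many traits. External evidence usually describes these variables one at a time, and says little about their joint action. The Cornfield question then takes the following form: if $m$ confounders together explain away an association, how strong must the strongest of them appear when examined alone?

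We answer this question for monotone confounding, by proving necessary conditions and constructing examples that show how far they can be improved. The square root is lost as soon as there are two confounders. What replaces it depends on the prevalence of the exposure, which plays no role in the condition for one confounder.

## 2. Notation and Definitions

Let $E$ and $D$ be a binary exposure and a binary outcome, with potential outcomes $D(1)$ and $D(0)$. The unmeasured confounders are $U=(U_1,\ldots,U_m)$, where $U_j$ takes each of the ordered values $0,\ldots,K_j-1$ with positive probability. Throughout, $E$ is independent of $\{D(1),D(0)\}$ given $U$. Write
$$
\pi=\mathrm{pr}(E=1)\in(0,1),\qquad \kappa=\min(\pi,1-\pi),
$$
$$
\delta=\mathrm{pr}(D=1\mid E=1)-\mathrm{pr}(D=1\mid E=0),
$$
and suppose that $\delta>0$. Let $f(u)=\mathrm{pr}(E=1\mid U=u)$ and $r_z(u)=\mathrm{pr}\{D(z)=1\mid U=u\}$ for $z=0,1$.

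**Assumption 1.** There is no effect on average: $\mathrm{pr}\{D(1)=1\}=\mathrm{pr}\{D(0)=1\}$.

This is the weakest of the three null hypotheses of Ding & VanderWeele (2014). If it is dropped, every upper bound on $\delta$ below bounds the bias, that is, $\delta$ minus the average causal effect.

**Assumption 2.** The functions $f$, $r_0$ and $r_1$ are nondecreasing in each coordinate.

**Assumption 3.** For all $j$ and $k$, $\mathrm{pr}(U_j\ge k\mid U_1=u_1,\ldots,U_{j-1}=u_{j-1})$ is nondecreasing in $u_1,\ldots,u_{j-1}$.

Assumption 3 holds for independent confounders. If some strata are empty, we require versions of these conditional probabilities that are monotone over all combinations of levels. Assumptions of this kind have been used to determine the sign of confounding bias (VanderWeele, 2008); our concern is its size.

To measure the association between $E$ and $U_j$, draw independent values $U_j'$ from the exposed and $U_j''$ from the unexposed, and set
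$$
\alpha_j=\mathrm{pr}(U_j'>U_j'')-\mathrm{pr}(U_j'<U_j'').
$$
This is the coefficient of Somers (1962). For binary $U_j$ it is the risk difference $\mathrm{pr}(U_j=1\mid E=1)-\mathrm{pr}(U_j=1\mid E=0)$. For the outcome, set
$$
\beta_j=\max_{z=0,1}\big[\mathrm{pr}\{D(z)=1\mid U_j=K_j-1\}-\mathrm{pr}\{D(z)=1\mid U_j=0\}\big].
$$
When $r_0=r_1$, this is the crude risk difference between the extreme levels of $U_j$. Neither parameter conditions on the other confounders, and both are nonnegative under Assumptions 2 and 3. Put
$$
A=\max_j\alpha_j,\qquad B=\max_j\beta_j,\qquad A_+=\sum_j\alpha_j,\qquad B_+=\sum_j\beta_j .
$$

Define $T_m(\delta,\pi)$ as the infimum of $\max(A,B)$ over all distributions with $m$ confounders, risk difference $\delta$ and prevalence $\pi$ that satisfy Assumptions 1–3. The numbers of levels are unrestricted. Let $T_m(\delta)=\inf_\pi T_m(\delta,\pi)$. These are the highest valid Cornfield thresholds with and without knowledge of the prevalence.

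Neither Assumption 2 nor Assumption 3 can simply be omitted. For two independent fair binary variables, let $E=D(0)=D(1)=1(U_1\ne U_2)$. Alternatively, let $U$ be uniform on $\{1100,0011,1010,0101\}$ and $E=D(0)=D(1)=\max(U_1U_2,U_3U_4)$. The first example violates only Assumption 2, and the second only Assumption 3. Both have $\delta=1$ and $A=B=0$.

## 3. Cornfield Conditions with a Single Confounder

For one binary confounder, $\alpha_1$ and $\beta_1$ are the parameters in Theorem 1 of Ding & VanderWeele (2014), which gives
$$
\min(A,B)\ge\delta,\qquad \max(A,B)\ge\delta^{1/2}. \tag{1}
$$
The first inequality had been discussed by Poole (2010). For a confounder with $K$ categories, described by risk differences for the individual categories, Ding and VanderWeele obtained the threshold $\{\delta/(K-1)\}^{1/2}$, so the square root persists.

Later work includes bounds for an arbitrary confounder with parameters on the ratio scale (Ding & VanderWeele, 2016) or the difference scale (Sjölander & Hössjer, 2021), and bounds for a polytomous confounder when some bias parameters are unavailable (Arah, 2026). These results can be applied to several confounders by treating $U$ as one variable, but their parameters then refer to the joint strata of $U$. Groenwold et al. (2016) studied the combined effect of several weak confounders by simulation.

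The case without interaction is simple. If the $U_j$ are independent and binary and $r_0=r_1$ is additive, then $\delta=\sum_j\alpha_j\beta_j$, and hence
$$
\max(A,B)\ge(\delta/m)^{1/2}. \tag{2}
$$
We shall see that, once interaction is allowed, (2) fails by an unbounded factor for every $m\ge2$.

## 4. Cornfield Conditions with Unspecified Exposure Prevalence

Like (1), our first condition uses no observed quantity other than $\delta$.

**Theorem 1.** *Under Assumptions 1–3,*
$$
\delta\le\frac12\sum_{j=1}^m\alpha_j(1+\beta_j). \tag{3}
$$
*For every $m\ge2$ and $0<\delta\le1$,*
$$
\frac{(1+8\delta/m)^{1/2}-1}{2}\le T_m(\delta)\le\frac{2\delta}{m}, \tag{4}
$$
*and the lower bound is attained when $m=2$.*

The ratio of the two bounds in (4) is at most $1+2\delta/m$, so they practically coincide for small risk differences. With two confounders, the exact threshold is the positive root of $t(1+t)=\delta$, which lies below even the linear threshold in (1).

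When $E=D$ is a deterministic function of independent binary confounders, (3) follows by separating main effects from interactions in the analysis of variance. The difficulty is that the exposure and the outcome may respond differently to $U$. Appendix B handles this through an isoperimetric inequality for odd functions on the discrete cube.

All our extremal examples belong to one family. Let the $U_j$ be independent Bernoulli variables with mean $\theta$, and let $H(U)$ be a nondecreasing binary function with mean $\mu\le\pi$. Individuals with $H=1$ are exposed, and the others are exposed with probability $(\pi-\mu)/(1-\mu)$. Given $U$, let $D(0)=D(1)$ be independent of $E$ with mean $\epsilon H(U)$, where $0<\epsilon\le1$. Assumptions 1–3 hold. Writing $\iota_j=\mathrm{pr}(H=1\mid U_j=1)-\mathrm{pr}(H=1\mid U_j=0)$, direct calculation gives
$$
\delta=\frac{\epsilon\mu}{\pi},\qquad
\alpha_j=\frac{\theta(1-\theta)\iota_j}{\pi(1-\mu)},\qquad
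\beta_j=\epsilon\iota_j. \tag{5}
$$
Any baseline risk up to $1-\epsilon$ can be added without changing (5). For Theorem 1, $H$ indicates that at least two confounders are present.

## 5. Cornfield Conditions with Known Exposure Prevalence

For small $\delta$, the examples behind Theorem 1 have a rare exposure. Stronger conditions are therefore possible when $\pi$ is known. For $x\ge0$, define
$$
\psi_k(x)=\max_{w=1,\ldots,k}\frac{x^{1/w}}{w}.
$$

**Theorem 2.** *Under Assumptions 1–3,*
$$
\kappa\delta\le B_+\,\psi_m(\kappa A_+), \tag{6}
$$
$$
\kappa\delta\le\sum_{k=1}^m(\beta_1+\cdots+\beta_k)\,\psi_k(\kappa\alpha_k). \tag{7}
$$

For $m=1$, both inequalities read $\delta\le\alpha_1\beta_1$, which gives (1) for an ordinal confounder with any number of levels. For general $m$, they identify the power that replaces the square root.

**Theorem 3.** *Let $m\ge1$ and $0<\delta\le1$, and put*
$$
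p=(\kappa^2\delta)^{1/(m+1)},\qquad
\tau=\kappa^{(m-1)/(m+1)}\delta^{m/(m+1)},\qquad
\lambda=\min\Big(m^{1/m},\ \sum_{k=1}^m p^{m/k-1}\Big).
$$
*If $p\le\min(\kappa,1/4)$, then the threshold under Assumptions 1–3 satisfies*
$$
\tfrac34\,\tau\le\lambda^{-m/(m+1)}\tau\le T_m(\delta,\pi)\le\tau. \tag{8}
$$
*Moreover, $T_m(\delta,\pi)/\tau\to1$ as $\delta\to0$, uniformly over all $m$ and $\pi$ satisfying this condition.*

For fixed $m$ and $\pi$, the condition on $p$ holds for all sufficiently small $\delta$. The exponents for one, two and three confounders are thus $1/2$, $2/3$ and $3/4$. The upper bound uses $H=U_1\cdots U_m$, so that the confounders are components of one sufficient cause in the sense of Rothman (1976).

Condition (6) also has a consequence that does not involve $m$. If $\kappa A_+<1$, then
$$
\delta\le\frac{B_+}{e\kappa\log\{1/(\kappa A_+)\}}. \tag{9}
$$
For fixed $\pi$ and $\delta\to0$, any number of confounders must therefore satisfy
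$$
\max(A_+,B_+)\ge\{e\kappa+o(1)\}\,\delta\log(1/\delta).
$$
The constant $e\kappa$ is best possible when $\kappa\ge1/e$.

Theorem 3 covers values of $m$ up to a multiple of $\log(1/\delta)$. The last theorem covers the whole range, with less precise constants.

**Theorem 4.** *Under Assumptions 1–3, if $AB<1$, then*
$$
\delta\le\frac{7m\,(AB)^{1/2}}{\{\pi(1-\pi)\}^{1/2}\log\{1/(AB)\}}. \tag{10}
$$
*For all $m\ge1$ and $0<\delta\le1$,*
$$
T_m(\delta,\pi)\asymp\delta^{m/(m+1)}\min\Big\{1,\ \frac{1+\log(m/\delta)}{m}\Big\}, \tag{11}
$$
*where $\asymp$ means that the ratio lies between two positive constants depending only on $\pi$.*

At $\delta=1$ the exposure and the outcome coincide, and (11) has the order $(\log m)/m$ familiar from the influence theorems of Kahn et al. (1988), Bourgain et al. (1992) and Graham & Grimmett (2006). Inequality (10) adapts the hypercontractive method behind those theorems. The matching examples for large $m$ use several disjoint sufficient causes, which are the tribes of Ben-Or & Linial (1990). By itself, (10) gives a threshold of order only $\delta\log(1/\delta)$ for fixed $m$; the power $m/(m+1)$ comes from Theorem 2.

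## 6. Illustrations

We use the two risk differences analysed by Ding & VanderWeele (2014). The prevalence $\pi=1/2$ is chosen for illustration and is not an estimate from the original study. Assumptions 1–3 are maintained.

**Example 1.** For smoking and death from coronary artery disease, $\delta=0.013\%$. A single binary trait must have an association of at least $1.14\%$ with smoking or with death. With two traits and unspecified prevalence, Theorem 1 lowers the threshold to just under $0.013\%$, so the entire gain from the square root disappears. If $\pi=1/2$, Theorem 3 places the threshold for two traits between $0.19\%$ and $0.21\%$. Knowing the prevalence strengthens the condition about fifteenfold.

**Example 2.** For smoking and lung cancer, $\delta=0.094\%$. Suppose that the competing genetic explanation involves $m$ loci, each with any number of ordered genotypes. The table gives thresholds for $\max(A,B)$ in percent, with the bounds from (8) rounded outwards.

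| Number of loci | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Additive benchmark (2) | 3.07 | 2.17 | 1.77 | 1.53 | 1.37 |
| Necessary when $\pi=1/2$ | 3.06 | 0.73 | 0.30 | 0.18 | 0.14 |
| Attainable when $\pi=1/2$ | 3.07 | 0.77 | 0.38 | 0.25 | 0.19 |
| Prevalence unspecified | 3.07 | 0.094 | 0.063 | 0.047 | 0.038 |

With five loci and $\pi=1/2$, assuming additivity overstates the required strength by a factor of more than seven.

## 7. Discussion

Ding & VanderWeele (2014) found that their conditions weaken as a confounder acquires more categories. Our results separate two sources of such complexity. With monotone confounding and the parameters used here, adding levels to each confounder leaves the conditions unchanged, and independent binary confounders are least favourable to the accuracy of each theorem. Adding confounders, in contrast, changes the exponent.

The relative risk is not immune to this second effect. Let $E=D(0)=D(1)$ be the majority of three independent fair binary confounders. Each confounder has relative risk $3$ with both the exposure and the outcome, yet the observed relative risk is infinite. The classical conditions apply to the composite confounder, and cannot be checked one component at a time.

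Our examples contain strata in which exposure is certain, but the exponents do not depend on this feature. Replacing $f$ by $(f+\pi)/2$ ensures overlap, halves $\delta$ and every $\alpha_j$, and leaves every $\beta_j$ unchanged. We have not determined the exact value of $T_m(\delta)$ for $m\ge3$, or the best constants in (11) over the whole range.

# Supplementary Materials

## Appendix A

This appendix expresses the problem in terms of independent uniform variables. We write $\mathbb E$ for expectation and put $v=\pi(1-\pi)=\kappa(1-\kappa)$. We repeatedly use the inequality of Harris (1960): bounded nondecreasing functions of independent variables have nonnegative covariance.

Let $V$ and $V'$ be independent and uniform on $[0,1]^m$, and let $V^{(j)}$ be $V$ with $V_j$ replaced by $V_j'$. Denote the conditional probabilities in Assumption 3 by $\rho_{jk}$, and generate $U$ recursively by
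$$
U_j=\sum_{k=1}^{K_j-1}1\{V_j>1-\rho_{jk}(U_1,\ldots,U_{j-1})\}.
$$
Then $U$ has the required distribution and is nondecreasing in $V$. Hence
$$
F(V)=f(U),\qquad G(V)=(1-\pi)r_1(U)+\pi r_0(U)
$$
are nondecreasing with values in $[0,1]$. They are step functions, meaning that they depend on $V$ through finitely many indicators $1(V_j>\gamma)$. For any nondecreasing step function $H$, define
$$
a_j(H)=\tfrac12\mathbb E|H(V)-H(V^{(j)})|=\mathbb E\{H(V)(2V_j-1)\},
$$
$$
b_j(H)=\mathbb E\big(H|_{V_j=1}-H|_{V_j=0}\big).
$$
The two expressions for $a_j$ agree because $H(V)-H(V^{(j)})$, when nonzero, has the sign of $V_j-V_j'$.

**Lemma 1.** *Under Assumptions 1–3,*
$$
\mathrm{cov}(F,G)=v\delta,\qquad a_j(F)\le v\alpha_j,\qquad b_j(G)\le\beta_j .
$$

The identity is a form of Lemma 1 of Ding & VanderWeele (2014). The encoding and the comparison for $b_j$ follow Graham & Grimmett (2006).

*Proof of Lemma 1.* By ignorability,
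$$
\mathrm{pr}(D=1\mid E=1)=\mathbb Er_1+\frac{\mathrm{cov}(f,r_1)}{\pi},\qquad
\mathrm{pr}(D=1\mid E=0)=\mathbb Er_0-\frac{\mathrm{cov}(f,r_0)}{1-\pi}.
$$
Subtraction gives $\delta=\mathbb E(r_1-r_0)+\mathrm{cov}(F,G)/v$, and Assumption 1 removes the first term.

Fix $j$. Let $F^{[c]}$ and $G^{[c]}$ be obtained by forcing $U_j=c$ in the recursion. They are nondecreasing in $V$ and in $c$, do not depend on $V_j$, and agree with $F$ and $G$ when $U_j=c$. The event $\{U_j=K_j-1\}$ is increasing in $V$, and $\{U_j=0\}$ is decreasing. Harris's inequality therefore gives
$$
b_j(G)\le\mathbb EG^{[K_j-1]}-\mathbb EG^{[0]}
\le\mathbb E(G\mid U_j=K_j-1)-\mathbb E(G\mid U_j=0)\le\beta_j .
$$

Next, put $R(k)=\mathrm{pr}(U_j<k)+\mathrm{pr}(U_j=k)/2$, and let $\tilde U_j$ be the value for an independent individual. Pairs of exposed individuals cancel by symmetry, so
$$
v\alpha_j=\mathbb E\{E\,\mathrm{sign}(U_j-\tilde U_j)\}=\mathbb E[F\{2R(U_j)-1\}].
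$$
It remains to show that $\mathbb E\{FR(U_j)\}\ge\mathbb E(FV_j)$.

For $0<s<1$, choose $c$ with $\mathrm{pr}(U_j<c)\le s<\mathrm{pr}(U_j\le c)$. Let $\phi_s(k)$ be $0$ for $k<c$ and $1$ for $k>c$, and set $\phi_s(c)=\{\mathrm{pr}(U_j\le c)-s\}/\mathrm{pr}(U_j=c)$. Then $\mathbb E\phi_s(U_j)=1-s$ and $\int_0^1\phi_s(k)\,ds=R(k)$. Considering $U_j>c$, $U_j=c$ and $U_j<c$ in turn shows that
$$
(F-F^{[c]})\{\phi_s(U_j)-1(V_j>s)\}\ge0.
$$
Since $F^{[c]}$ is independent of $V_j$,
$$
\mathbb E[F\{\phi_s(U_j)-1(V_j>s)\}]\ge\mathrm{cov}\{F^{[c]},\phi_s(U_j)\}\ge0.
$$
Integration over $s$ completes the proof. $\square$

## Appendix B

This appendix proves Theorem 1. Let $x$ be uniform on $\{-1,1\}^m$, and write $\Delta_jh=h|_{x_j=1}-h|_{x_j=-1}$ and $\hat h(S)=\mathbb E\{h(x)\prod_{j\in S}x_j\}$. We use Parseval's identity and its consequence
$$
\sum_j\mathbb E(\Delta_jh)^2=4\sum_S|S|\,\hat h(S)^2 .
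$$
We also use the edge-isoperimetric inequality (Harper, 1964). It states that if $h$ is binary with mean $y$ or $1-y$, then $\sum_j\mathbb E|\Delta_jh|\ge2\ell(y)$, where $\ell(y)=y\log_2(1/y)$ and $\ell(0)=0$.

**Lemma 2.** *Let $\xi:\{-1,1\}^m\to\{-1,0,1\}$ be nondecreasing and odd. Put $I_j=\mathbb E(\Delta_j\xi)/2$ and $I=\sum_jI_j$, and label the coordinates so that $I_1$ is largest. Then*
$$
I+\mathrm{pr}(\Delta_1\xi=2)\ge2\,\mathbb E|\xi|.
$$

*Proof of Lemma 2.* Write $s=\mathbb E|\xi|$, $z=1-s$ and $\eta=\mathrm{pr}(\Delta_1\xi=2)$. An edge on which $\Delta_1\xi=1$ has an endpoint where $\xi=0$, so $\mathrm{pr}(\Delta_1\xi=1)\le2z$. Since $2I_1=\mathrm{pr}(\Delta_1\xi=1)+2\eta$,
$$
\eta\ge I_1-z. \tag{12}
$$
Let $h=1(\xi=1)=(\xi+|\xi|)/2$, which is nondecreasing and binary. Because $|\xi|$ is even, $\mathbb E(\Delta_jh)^2=\mathbb E\Delta_jh=\hat\xi(\{j\})=I_j$.

Suppose first that $I_1\le1/2$. The Fourier coefficients of $\xi$ lie on sets of odd size, and their squares sum to $s$. Those of $|\xi|$ lie on sets of even size, and $|\xi|$ has variance $sz$. Thus
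$$
I=4\sum_S|S|\,\hat h(S)^2\ge3s-2\sum_jI_j^2+2sz\ge s(3+2z)-2I_1I.
$$
It follows that
$$
2s-I\le s\,\frac{4I_1-1-2z}{1+2I_1}
=s\Big\{I_1-z-\frac{(1-2I_1)(1-I_1+z)}{1+2I_1}\Big\}\le s\eta\le\eta,
$$
where we used (12).

Suppose next that $I_1>1/2$. Put $y_0=\mathrm{pr}(h=1\mid x_1=-1)$ and $y_1=\mathrm{pr}(h=0\mid x_1=1)$. Then $I_1=1-y_0-y_1$, and $z=y_1-y_0$ because $\mathbb Eh=s/2$. Hence $(y_0,y_1)$ lies in the triangle with vertices $(0,0)$, $(0,1/2)$ and $(1/4,1/4)$. The concave function $\ell(y_0)+\ell(y_1)-3y_0-y_1$ vanishes at these vertices, so it is nonnegative on the triangle. The edge-isoperimetric inequality on the two faces $x_1=\pm1$ now gives
$$
I\ge I_1+\ell(y_0)+\ell(y_1)\ge I_1+3y_0+y_1.
$$
Adding (12), we obtain $I+\eta\ge2I_1-z+3y_0+y_1=2s$. $\square$

**Lemma 3.** *If $P,Q:\{-1,1\}^m\to[0,1]$ are nondecreasing, then*
$$
\mathbb E[\{P(x)-P(-x)\}\{Q(x)-Q(-x)\}]
\le\frac12\sum_j\mathbb E\big[(\Delta_jP)(x)\{1+(\Delta_jQ)(-x)\}\big].
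$$

*Proof of Lemma 3.* Both sides are linear in $P=\int_0^11(P>y)\,dy$, so we may take $P$ to be binary. Put $\xi(x)=P(x)-P(-x)$ and $\zeta(x)=Q(x)-Q(-x)$, and adopt the notation of Lemma 2. We have
$$
\Delta_j\xi(x)=(\Delta_jP)(x)+(\Delta_jP)(-x),
$$
and likewise for $\zeta$. In particular, $\mathbb E\Delta_jP=I_j$.

Let $d=1(\Delta_1\xi=2)$. This function is even and does not depend on $x_1$. Where $d=1$, we have $\Delta_1P=1$ and $\xi=x_1$. Therefore
$$
\mathbb E\{(\Delta_1P)(x)(\Delta_1Q)(-x)\}
\ge\mathbb E\{d(x)(\Delta_1Q)(-x)\}
=\tfrac12\mathbb E(d\,\Delta_1\zeta)=\mathbb E(d\,x_1\zeta)=\mathbb E(d\,\xi\zeta).
$$
Using $|\zeta|\le1$ and Lemma 2,
$$
\mathbb E(\xi\zeta)-\tfrac12\mathbb E\{(\Delta_1P)(x)(\Delta_1Q)(-x)\}
\le\mathbb E\{(1-d/2)|\xi|\}=s-\eta/2\le I/2 .
$$
The remaining products $(\Delta_jP)(x)(\Delta_jQ)(-x)$ are nonnegative, and the lemma follows. $\square$

*Proof of Theorem 1.* Condition on the unordered pairs $\{V_j,V_j'\}$. The signs $x_j=\mathrm{sign}(V_j-V_j')$ are then independent and fair. There are nondecreasing functions $P$ and $Q$ with
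$$
F(V)=P(x),\quad F(V')=P(-x),\quad G(V)=Q(x),\quad G(V')=Q(-x).
$$
Moreover,
$$
(\Delta_jP)(x)=|F(V)-F(V^{(j)})|,\qquad
(\Delta_jQ)(-x)\le G(V')|_{V_j'=1}-G(V')|_{V_j'=0}.
$$
Unconditionally, these two right-hand sides are independent: the first depends on $(V,V_j')$, and the second on the other coordinates of $V'$. Their means are $2a_j(F)$ and $b_j(G)$. Averaging Lemma 3 gives
$$
2\,\mathrm{cov}(F,G)\le\sum_ja_j(F)\{1+b_j(G)\}.
$$
Lemma 1 yields (3). With $t=\max(A,B)$, we obtain $t(1+t)\ge2\delta/m$, which is the lower bound in (4).

For the upper bound, use (5) with $H=1(\sum_jU_j\ge2)$, $\epsilon=1$ and $\pi=\mu/\delta$. As $\theta\to0$, we have $\mu\sim m(m-1)\theta^2/2$ and $\iota_j\sim(m-1)\theta$. Thus $\mu\le\pi<1$ for small $\theta$, while $\alpha_j\to2\delta/m$ and $\beta_j\to0$.

For $m=2$, choose $\theta$ instead to solve $\theta(1+\theta)=\delta$. Then $\mu=\theta^2$, $\iota_j=\theta$ and $\pi=\theta/(1+\theta)$, and (5) gives $\alpha_j=\beta_j=\theta$. $\square$

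## Appendix C

This appendix proves Theorems 2 and 3. We use the following theorem of Bollobás & Leader (1991). A subset of the grid $\{1,\ldots,N\}^k$ with density $0<\nu\le1/2$ is joined to its complement by at least
$$
N^{k-1}\min_{w=1,\ldots,k}w\,\nu^{1-1/w}
$$
nearest-neighbour edges.

**Lemma 4.** *Let $H$ be a nondecreasing binary step function of $V_1,\ldots,V_k$, and put $\nu(H)=\min(\mathbb EH,1-\mathbb EH)$. For every $x\ge0$,*
$$
\min\{\nu(H),x\}\le\psi_k(x)\sum_{j=1}^kb_j(H).
$$

*Proof of Lemma 4.* We may suppose that $\nu=\nu(H)>0$. Evaluate $H$ at the centres of the $N^k$ cubes of side $1/N$. By monotonicity, a grid line in direction $j$ contains at most one boundary edge, and contains one only if $H|_{V_j=1}\ne H|_{V_j=0}$ on that line. The boundary therefore has at most $N^{k-1}\{\sum_jb_j(H)+o(1)\}$ edges.

Apply the Bollobás–Leader theorem to the smaller of the sets $\{H=0\}$ and $\{H=1\}$, and let $N\to\infty$. For some $w\le k$, we obtain $\sum_jb_j(H)\ge w\nu^{1-1/w}$. Hence
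$$
\min(\nu,x)\le\nu^{1-1/w}x^{1/w}\le\frac{x^{1/w}}{w}\sum_jb_j(H). \qquad\square
$$

*Proof of Theorem 2.* Let $F_k=\mathbb E(F\mid V_1,\ldots,V_k)$, with $F_0=\pi$, and define $G_k$ similarly. The difference $F_k-F_{k-1}$ has mean zero and is the conditional expectation of $F(V)-F(V^{(k)})$ given $V_1,\ldots,V_k$. For any binary $H$, Jensen's inequality and Lemma 1 give
$$
\mathbb E\{(F_k-F_{k-1})H\}\le\tfrac12\mathbb E|F_k-F_{k-1}|\le a_k(F)\le v\alpha_k. \tag{13}
$$
Also, $\mathrm{cov}(F,H)=\mathbb E\{(F-\pi)H\}=\mathbb E\{(\pi-F)(1-H)\}$ and $|F-\pi|\le1-\kappa$, so
$$
\mathrm{cov}(F,H)\le(1-\kappa)\,\nu(H). \tag{14}
$$

Take $H=1(G>y)$. Summing (13) over $k$ and using (14) and Lemma 4, we find
$$
\mathrm{cov}(F,H)\le(1-\kappa)\min\{\nu(H),\kappa A_+\}\le(1-\kappa)\,\psi_m(\kappa A_+)\sum_jb_j(H).
$$
The two outer expressions are linear in $H$. Integrating over $y\in[0,1]$ and applying Lemma 1 proves (6).

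Now take $H=1(G_k>y)$, which depends only on $V_1,\ldots,V_k$. By Harris's inequality,
$$
\mathbb E\{(F_k-F_{k-1})H\}=\mathrm{cov}(F,H)-\mathrm{cov}(F_{k-1},H)\le\mathrm{cov}(F,H).
$$
By (13) and (14), the left-hand side is at most $(1-\kappa)\min\{\nu(H),\kappa\alpha_k\}$. Apply Lemma 4 and integrate over $y$. Since $b_j(G_k)=b_j(G)\le\beta_j$ for $j\le k$,
$$
\mathbb E\{(F_k-F_{k-1})G_k\}\le(1-\kappa)\,\psi_k(\kappa\alpha_k)\sum_{j\le k}\beta_j .
$$
The left-hand sides sum to $\mathrm{cov}(F,G)=v\delta$, which proves (7). $\square$

*Proof of Theorem 3.* Reversing the coding of $E$, $D$ and every $U_j$ preserves the assumptions, $\delta$, $A$ and $B$, and replaces $\pi$ by $1-\pi$. We may thus suppose that $\pi=\kappa$.

For the upper bound, use (5) with $H=U_1\cdots U_m$, $\theta=p$ and $\epsilon=p/\kappa$. This is allowed whenever $p\le\kappa$. The risk difference is $p^{m+1}/\kappa^2=\delta$, and
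$$
\beta_j=\frac{p^m}{\kappa}=\tau,\qquad \alpha_j=\tau\,\frac{1-p}{1-p^m}\le\tau .
$$

For the lower bound, it suffices to consider $t=\max(A,B)\le\tau$. Then $m\kappa t\le m4^{-m}\le e^{-m}$, because $m^{1/m}\le3^{1/3}<4/e$. The function $w\mapsto x^{1/w}/w$ increases for $0<w\le\log(1/x)$, so $\psi_k(x)=x^{1/k}/k$ whenever $x\le e^{-k}$. Conditions (6) and (7) therefore give, respectively,
$$
\kappa\delta\le m^{1/m}\,t(\kappa t)^{1/m},\qquad
\kappa\delta\le t\sum_{k=1}^m(\kappa t)^{1/k}\le t(\kappa t)^{1/m}\sum_{k=1}^mp^{m/k-1}.
$$
Thus $p^{m+1}\le\lambda(\kappa t)^{(m+1)/m}$, or $t\ge\lambda^{-m/(m+1)}\tau$. Furthermore, $\lambda^{-m/(m+1)}\ge m^{-1/(m+1)}\ge4^{-1/5}>3/4$.

Finally, $1\le\lambda\le m^{1/m}$, so $\lambda$ is close to one for all large $m$. For each of the finitely many remaining values of $m$, we have $p\le\delta^{1/(m+1)}\to0$, and the sum defining $\lambda$ tends to one. This proves the uniform convergence. $\square$

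To obtain (9), maximize $x^{1/w}/w$ over real $w>0$, which gives $\psi_m(x)\le1/\{e\log(1/x)\}$ for $0<x<1$. For the asymptotic bound that follows (9), we may suppose that $\max(A_+,B_+)\le\delta\log^2(1/\delta)$. The logarithm in (9) is then at least $\{1-o(1)\}\log(1/\delta)$, as required.

For sharpness when $\kappa\ge1/e$, use the product example above with $m+1=\lfloor\log\{1/(\kappa^2\delta)\}\rfloor$. Then $p\le1/e\le\kappa$ and $p\to1/e$, so
$$
\max(A_+,B_+)=m\kappa\delta/p\sim e\kappa\delta\log(1/\delta).
$$

## Appendix D

This appendix proves Theorem 4. We combine the binary expansion used by Bourgain et al. (1992) with the covariance form of the argument of Talagrand (1994); see Mossel (2020, §5).

On a finite discrete cube, let $N_\rho$ be the operator that multiplies $\hat h(S)$ by $\rho^{|S|}$. Fourier expansion gives
$$
\mathrm{cov}(P,Q)=\frac14\sum_i\int_0^1\mathbb E\{(\Delta_iP)\,N_\rho(\Delta_iQ)\}\,d\rho .
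$$
The two-function hypercontractive inequality (O'Donnell, 2014, Ch. 9–10) states that $\mathbb E(h_1N_\rho h_2)\le\|h_1\|_{1+\rho}\|h_2\|_{1+\rho}$ for $0\le\rho\le1$. If $P$ and $Q$ are nondecreasing with values in $[0,1]$, their differences also lie in $[0,1]$, and so
$$
\mathrm{cov}(P,Q)\le\frac14\sum_i\int_0^1(\mathbb E\Delta_iP\;\mathbb E\Delta_iQ)^{1/(1+\rho)}\,d\rho. \tag{15}
$$

*Proof of Theorem 4.* By (6), $\delta>0$ implies $AB>0$. Regard $F$ and $G$ as nondecreasing functions of the independent binary digits of $V$, and let $\Delta_{ji}$ be the difference in the $i$th digit of $V_j$.

With the other coordinates fixed, a nondecreasing step function $H$ equals a constant plus $\sum_lc_l1(V_j>\gamma_l)$, where $c_l\ge0$ and $0\le\gamma_l<1$. In this representation,
$$
a_j(H)=\mathbb E\sum_lc_l\gamma_l(1-\gamma_l),\qquad b_j(H)=\mathbb E\sum_lc_l .
$$
Let $W$ be $V_j$ with its $i$th digit set to zero. That digit changes $1(V_j>\gamma)$ exactly when $W\le\gamma<W+2^{-i}$. Both $W$ and $W+2^{-i}$ lie in $[0,1]$ and have density at most $2$. This event therefore has probability at most $2^{1-i}$, and also at most $2\min(\gamma,1-\gamma)\le4\gamma(1-\gamma)$. By Lemma 1,
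$$
z_{ji}:=\mathbb E\Delta_{ji}F\;\mathbb E\Delta_{ji}G\le(4vA)(2^{1-i}B)\le AB.
$$
Since $1/(1+\rho)\ge1/2+(1-\rho)/4$,
$$
\frac14\int_0^1z_{ji}^{1/(1+\rho)}\,d\rho
\le\frac{z_{ji}^{1/2}}4\int_0^1(AB)^{(1-\rho)/4}\,d\rho
\le\frac{(2^{3-i}vAB)^{1/2}}{\log\{1/(AB)\}} .
$$
Apply (15) to the conditional expectations of $F$ and $G$ given the first $N$ digits of each coordinate. The mean differences in the retained digits are unchanged, and the covariance converges to $v\delta$ as $N\to\infty$. Since $\sum_{i\ge1}2^{(3-i)/2}<7$, we obtain (10).

To prove (11), put $L=1+\log(m/\delta)$ and $p_*=\min(\kappa,1/4)$, and let $p$ be as in Theorem 3. If $p\le p_*$, then
$$
(m+1)\log4\le\log\{1/(\kappa^2\delta)\}\le\{1+2\log(1/\kappa)\}L.
$$
Thus $\min(1,L/m)\asymp1$, and (11) follows from (8).

If $p>p_*$, then $\delta^{1/(m+1)}>p_*$. Hence $\delta^{m/(m+1)}\asymp\delta$ and $L\le Cm$, where $C=1+2\log(1/p_*)$. It remains to show that $T_m(\delta,\pi)\asymp\delta L/m$.

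For the lower bound, let $t=\max(A,B)$. If $t\le e^{-L/2}$, then (10) gives $t\ge v^{1/2}\delta L/(7m)$. Otherwise, $t>e^{-L/2}\ge Le^{-L}=\delta L/(em)$.

For the upper bound, suppose again that $\pi=\kappa$. Put $w=\min(m,\lceil L\rceil)$ and $n=\lfloor m/w\rfloor$, so that $L/C\le w\le2L$ and $n\ge m/(2w)$. Form $n$ disjoint groups of $w$ confounders, and let $H=1$ when all members of at least one group are present. Take $\epsilon=1$, and choose $\theta$ so that
$$
\mu=1-(1-\theta^w)^n=\kappa\delta .
$$
By (5), the risk difference is $\delta$. Since $\mu\le1/2$,
$$
\mu\le n\theta^w\le-\log(1-\mu)\le2\mu .
$$
The first inequality gives $\theta^w\ge\kappa\delta/m\ge\kappa e^{-L}$, and hence $\theta\ge\kappa e^{-C}$. A confounder can change $H$ only if it belongs to a group whose other members are all present. Therefore
$$
\beta_j=\iota_j\le\theta^{w-1}\le\frac{2\kappa\delta}{n\theta}\le8e^{C}\,\frac{\delta L}{m}.
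$$
Finally, (5) gives $\alpha_j\le\iota_j/(2\kappa)$. Both $A$ and $B$ are thus at most $\delta L/m$ times a constant depending only on $\pi$. $\square$
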